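# On Reducing Single Machine Sequencing to Interval Assignment: Bounds on the Number of Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ jobs on a single machine, without release dates or idle time, whose cost functions have $m$ common pieces. The tightened MIP formulation of Baptiste and Sadykov subdivides these pieces until some optimal schedule obeys a fixed job order in each interval. We ask how many intervals this takes. Let $\rho$ be the ratio of the largest to the smallest processing time. For linear pieces, $2m-1$ intervals always suffice, and $m+(m-1)\lceil\log_2\rho\rceil$ can be found in polynomial time. Unless P = NP, no polynomial-time algorithm guarantees fewer than $m+(m-2)\lceil\log_2\rho\rceil$, even for total weighted tardiness and with free choice of the orders. In terms of $n$ alone, the corresponding threshold for weighted tardiness is $\Theta(n^2)$. We also extend the reduction to polynomial pieces of any degree $\Delta\ge2$, where the threshold is $\Theta(\Delta mn^2)$. The lower bounds use numbers encoded in binary.

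**Keywords:** Scheduling, Interval-Indexed Formulation, Weighted Tardiness, Lower Bounds

## 1 Introduction

A set $N=\{1,\dots,n\}$ of jobs with positive integer processing times $p_j$ is to be sequenced on one machine. Processing starts at time $0$ and runs without preemption or idle time until $T=\sum_jp_j$. Completing job $j$ at time $C_j$ costs $F_j(C_j)$, and the total cost is to be minimized.

The horizon $(0,T]$ is given as a union of $m$ intervals $I_u=(e_{u-1},e_u]$ with integer endpoints. On $I_u$, each $F_j$ equals a polynomial $P_j^u$ with rational coefficients and degree at most $\Delta$. Numbers are encoded in binary, and $\rho=p_{\max}/p_{\min}$. The main example is total weighted tardiness, $F_j(C)=w_j\max\{0,C-d_j\}$. There $\Delta=1$, and the inner endpoints are the due dates in $(0,T)$.

**Definition 1** *An* ordered partition *is a subdivision of $\{I_u\}$ into intervals $(s,t]$, with a linear order of $N$ for each of them. A schedule* follows *it if the jobs completed in each interval are processed in the order of that interval. The ordered partition is* valid *if some optimal schedule follows it.*

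Given a valid ordered partition, it only remains to assign the jobs to intervals. Baptiste and Sadykov [2] introduced this idea for $\Delta=1$ with particular orders, under the name of *appropriate* partitions. It underlies their tightened formulation, and also the formulation [2, (51)–(56)] that they use for weighted tardiness. The latter has one binary variable per job and interval, so its size is governed by the partition. We prove the following results.

- **Linear pieces.** An appropriate partition with at most $2m-1$ intervals exists (Section 3). One with at most $m+(m-1)\min\{n-1,\lceil\log_2\rho\rceil\}$ intervals can be computed in polynomial time (Section 4).
- **Weighted tardiness.** Unless P = NP, no polynomial-time algorithm always finds a valid ordered partition with fewer than $m+(m-2)\log_2\rho$ intervals. This holds for every fixed $m\ge3$ and every fixed power of two $\rho\ge2$. When $m$ and $\rho$ may grow, $\Omega(n^2)$ intervals are needed, and the formulation then has $\Omega(n^3)$ binary variables (Section 6).
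- **Pieces of degree $\Delta\ge2$.** A valid ordered partition with at most $\frac32(\Delta-1)mn^2$ intervals can be computed in polynomial time (Section 4). Unless P = NP, the constant $\frac32$ cannot be replaced by $\frac1{100}$, for any fixed $m$ and $\Delta$ and large $n$ (Section 7).

Section 5 contains the tools shared by the two lower bounds.

## 2 Literature Review

### 2.1 Interval Models and Priority Rules

For linear costs, Smith [14] showed that sequencing by non-increasing $w_j/p_j$ is optimal. For piecewise linear costs, his rule still orders the jobs that lie entirely within one piece. The job that straddles an endpoint is the exception. The basic formulation of [2] handles it with a second family of binary variables, and has $O(n^2)$ variables for weighted tardiness. Appropriate partitions remove the exception by subdividing the pieces.

Proposition 3 of [2] gives a sufficient condition for a partition to be appropriate. A bound of $n$ new endpoints per piece is implicit in it, and our exchange argument is adapted from its proof. We know of no earlier lower bound. The bucket formulation of Boland, Clement and Waterer [4] also coarsens time, but its periods are no longer than the shortest job.

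Rothkopf and Smith [10] showed that time-independent priority indices are essentially confined to linear and exponential costs. Time-dependent precedence relations for nonlinear costs are studied by Bansal et al. [1]. Our index for polynomial costs comes from spreading the cost of a job over its processing period. That device is used for preemptive lower bounds, for instance by Sourd [15].

### 2.2 Lower Bounds

Cevallos, Weltge and Zenklusen [6] and Schade, Sinha and Weltge [11] bound the number of integer variables in formulations whose feasible region does not depend on the objective. An ordered partition may depend on all the data, and a small one always exists. A lower bound for our question must therefore be computational.

We rely on the principle that excluding one of a few possible answers can be as hard as finding the right one. It comes from work on membership comparable sets by Beigel, Kummer and Stephan [3], Ogihara [9] and Sivakumar [13]; see also Sheldon and Young [12]. Claim 4 is a variant of Sivakumar's argument, with universal hashing [5] in place of Reed–Solomon codes. The digit encoding of Claim 6 goes back to Karp [7]. Weights proportional to processing times, together with a job that enforces a partition, are classical in scheduling reductions [8].

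## 3 Basic Results

The map $g\mapsto\int_{C-p}^Cg(t)\,dt$ sends $t^k$ to $pC^k$ plus terms of lower degree. Hence there is a unique polynomial $g_j^u$ of degree at most $\Delta-1$ such that

$$(P_j^u)'(C)=\int_{C-p_j}^{C}g_j^u(t)\,dt. \tag{1}$$

We call it the *index* of $j$ on $I_u$. It is found by solving a triangular system.

**Example:** The cost $w_jC$ has index $w_j/p_j$, which is Smith's ratio. The cost $w_jC^2$ has index $w_j(2t+p_j)/p_j$.

**Claim 1** *Let job $j$ start at time $S$ and be followed immediately by job $i$. Suppose that $S+p_i$, $S+p_j$ and $S+p_i+p_j$ lie in $I_u$. Then exchanging the two jobs lowers the cost by*

$$\int_0^{p_j}\!\!\int_0^{p_i}(g_i^u-g_j^u)(S+x+y)\,dy\,dx.$$

**Proof:** Job $i$ saves $\int_0^{p_j}(P_i^u)'(S+p_i+x)\,dx$. By (1), this is the double integral of $g_i^u$. In the same way, job $j$ loses the double integral of $g_j^u$. $\square$

Let $(s,t]\subseteq I_u$ have integer endpoints. A job is *long* for this interval if $p_j\ge t-s$, and *short* otherwise. The *standard order* puts the long jobs first, then the short jobs by non-increasing $g_j^u(t-\frac12)$. Remaining ties are broken by job number. For $\Delta=1$ this is the order of [2], and a partition is *appropriate* when it is valid with the standard orders.

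An *inversion* of a schedule is a pair $(j,i)$ such that $j$ immediately precedes $i$, both are completed in the same interval, and the order of that interval puts $i$ first. A schedule follows an ordered partition exactly when it has no inversion.

**Claim 2** *For every ordered partition, there is an optimal schedule in which exchanging the jobs of any inversion strictly increases the cost.*

**Proof:** Let the rank of a job be its position in the order of the interval where it is completed. List the ranks from the last job to the first, and take an optimal schedule whose list is lexicographically largest. Exchanging an inversion $(j,i)$ leaves the later jobs in place and replaces $i$ by a job of larger rank. The list increases, so the new schedule is not optimal. $\square$

An ordered partition is therefore valid if every inversion can be exchanged without increasing the cost.

**Claim 3** *With the standard orders, let $(j,i)$ be an inversion in $(s,t]\subseteq I_u$, and let $j$ start at $S$. Then both jobs are short, and $g_i^u(t-\frac12)\ge g_j^u(t-\frac12)$. Moreover, $s<z+p_j<t$ whenever $S\le z\le s$.*

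**Proof:** Job $i$ starts after $s$ and ends by $t$, so it is short. Job $j$ comes after $i$ in the order, so it is short too, and the indices compare as stated. Finally, $s<C_j\le z+p_j<s+(t-s)$. $\square$

**Proposition 1** *If $\Delta=1$, there exists an appropriate partition with at most $2m-1$ intervals.*

**Proof:** Apply Claim 2 to $\{I_u\}$, with all jobs ordered by Smith's ratio on each $I_u$ and ties broken by job number. By Claim 1, the first job of any inversion in $I_u$ starts before $e_{u-1}$.

For each $u\ge2$, if some job starts before $e_{u-1}$ and is completed in $I_u$, cut $I_u$ at its completion time. Each resulting interval contains either this completion alone, or only completions of jobs processed entirely within it. In the second case these jobs are in Smith's order, and a long job can occur only alone. So the schedule follows the standard orders. $\square$

This construction needs an optimal schedule. We now turn to constructions that do not.

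## 4 Computing valid partitions

In this section, a proposed cut of $I_u$ is ignored if it is not in the interior of $I_u$.

**Proposition 2** *If $\Delta=1$, an appropriate partition with at most*

$$m+(m-1)\min\{n-1,\lceil\log_2\rho\rceil\}$$

*intervals can be computed in polynomial time.*

**Proof:** Consider an inversion $(j,i)$ in $(s,t]\subseteq I_u$ that starts at $S$, and put $e=e_{u-1}$. The indices are constants. By Claims 1 and 3, the exchange does not increase the cost if $S+p_i>e$. This always holds in $I_1$, which we leave uncut. For $u\ge2$, either of the following sets of cuts ensures it.

1. Cut at $e+p_k$ for every job $k$ with $p_k>p_{\min}$. If $S+p_i\le e$, then $S<e\le s$. Also $p_j>p_i$, because $S+p_j>e$. By Claim 3, the cut $e+p_j$ then lies strictly inside $(s,t)$, which is impossible.

2. Let $K=\lceil\log_2\rho\rceil$, and cut at $e+(2^l-1)p_{\min}$ for $l=1,\dots,K$. Then $s=e+(2^l-1)p_{\min}$ for some $0\le l\le K$. We have $p_j\le2^lp_{\min}$: for $l<K$ because $j$ is short, and for $l=K$ by the choice of $K$. Hence
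$$S+p_i=C_j-p_j+p_i>s-2^lp_{\min}+p_{\min}=e.$$

We use the smaller set of cuts. $\square$

For example, if processing times range from 1 to 100, then $8m-7$ intervals suffice for any number of jobs.

**Proposition 3** *If $\Delta\ge2$ and $n\ge2$, a valid ordered partition with at most $\frac32(\Delta-1)mn^2$ intervals can be computed in polynomial time.*

**Proof:** Cut each $I_u$ at $e_{u-1}+p_j$ for all $j$. For every pair with $g_i^u\not\equiv g_j^u$ and every root $\tau\in I_u$ of $g_i^u-g_j^u$, also cut at $\lfloor\tau\rfloor$, $\lfloor\tau\rfloor+p_i$ and $\lfloor\tau\rfloor+p_j$. The integer parts of the roots are found in polynomial time by Sturm sequences and bisection. The number of intervals is at most

$$m\Big(n+1+3(\Delta-1)\binom n2\Big)\le\tfrac32(\Delta-1)mn^2.$$

Use the standard orders, and consider an inversion $(j,i)$ in $(s,t]\subseteq I_u$ that starts at $S$. We have $S>e_{u-1}$. Otherwise Claim 3 would place the cut $e_{u-1}+p_j$ inside $(s,t)$. So Claim 1 applies, and the exchange is free if the two indices are identical.

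Suppose they are not identical, and that their difference has a root $\tau\in(S,t)$. Then $z=\lfloor\tau\rfloor$ is a cut with $S\le z<t$, so $z\le s$. Claim 3 places the cut $z+p_j$ inside $(s,t)$, a contradiction. Thus $g_i^u-g_j^u$ has no root in $(S,t)$. It is non-negative at $t-\frac12$, so it is positive on $(S,t)$, and the exchange lowers the cost. $\square$

## 5 Tools for the lower bounds

### 5.1 Excluding one scenario

We start from the NP-complete Subset Sum problem: given $a\in\mathbb Z_{>0}^\nu$ and an integer $b$, decide whether $a\cdot x=b$ for some $x\in\{0,1\}^\nu$. When there is a solution, $x^*$ denotes the lexicographically largest one.

Let $R=R(\nu)\ge2$ be an integer that is bounded by a polynomial in $\nu$ and computable in time polynomial in $\nu$. Given $\alpha\in\{0,\dots,R-1\}^\nu$, we call the residues modulo $R$ *scenarios*. The *true* scenario is $\alpha\cdot x^*\bmod R$.

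**Claim 4** *Suppose that a polynomial-time algorithm, given $(a,b,\alpha)$, returns a scenario other than the true one whenever $x^*$ exists and $\nu$ is large enough. Then P = NP.*

**Proof:** Let $X\subseteq\{0,1\}^k$, where $k\le\nu$ and $|X|>(R-1)^2$. We first find $\alpha$, supported on the first $k$ coordinates, such that $\alpha\cdot x$ takes every residue on $X$.

Choose $\alpha_1,\dots,\alpha_k$ in turn. Once $\alpha_1,\dots,\alpha_{i-1}$ are fixed, two vectors whose last difference is in coordinate $i$ have equal residues for exactly one value of $\alpha_i$. Pick $\alpha_i$ so that this happens for at most a fraction $1/R$ of these pairs. If $n_r$ vectors of $X$ end up with residue $r$, then

$$\sum_r n_r^2\le|X|+\frac{|X|(|X|-1)}R.$$

If some $n_r$ were zero, the left side would be at least $|X|^2/(R-1)$. This gives $|X|\le(R-1)^2$, so every residue occurs.

Now, for $k=1,\dots,\nu$, we maintain a set $X$ of at most $(R-1)^2$ vectors of length $k$ that contains the prefix of $x^*$. To increase $k$, extend each vector in both ways. While $X$ is too large, compute $\alpha$ as above, call the algorithm, and delete the vectors with the returned residue. Each call deletes at least one vector and never deletes the prefix of $x^*$.

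At the end, test all remaining vectors. Answer "no" if none is a solution, or if a call failed to return a scenario within its time bound. Instances with small $\nu$ are solved by enumeration. $\square$

**Definition 2** *Consider a scheduling instance built from $(a,b,\alpha)$. A* zone *is a time range $[t_1,t_2)\subset(0,T)$ containing no $e_u$, together with two jobs and two scenarios that have the following property. If the first scenario is true, every optimal schedule completes both jobs in the range, in a specified order. If the second is true, every optimal schedule completes both in the range, in the opposite order.*

**Claim 5** *Suppose that an instance and $Z$ disjoint zones can be computed from $(a,b,\alpha)$ in polynomial time. Suppose also that, for all large $\nu$, a polynomial-time algorithm finds valid ordered partitions of these instances with fewer than $m+Z$ intervals. Then P = NP.*

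**Proof:** Such a partition has fewer than $Z$ new endpoints. Some zone contains none of them, and so lies within one interval. The order of this interval disagrees with one of the two scenarios of the zone. That scenario is not true, since an optimal schedule follows the partition. Return it and apply Claim 4. $\square$

### 5.2 Encoding equations and priorities

Our instances have rational time data of polynomial encoding length. Multiplying by a common denominator makes them integral and does not change $\rho$.

**Claim 6** *Let a system of linear equations with integer coefficients in binary variables $y_v$ be given. Let $\gamma\in(0,1]$ be rational, and give each variable a* nominal length *$\ell_v\ge1$ that is an integer multiple of $\gamma$. In polynomial time, we can construct a number $D>0$ and two* control jobs *$v^0,v^1$ per variable such that:*

1. *both $v^0$ and $v^1$ are longer than $\ell_v$, and these excesses sum to less than $\gamma$ over all control jobs;*
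2. *a set of control jobs has total length $D$ if and only if its complement is $\{v^{y_v}\}_v$ for a solution $y$.*

**Proof:** Number the variables from 1, and write the equations as $\sum_vA_{rv}y_v=A_{r0}$ for $r=1,\dots,q$. Let $B$ be 2 plus the sum of the absolute values of all coefficients and right-hand sides. Define the positive integers

$$\operatorname{code}(v^0)=B^{q+v},\qquad \operatorname{code}(v^1)=B^{q+v}+\sum_rA_{rv}B^r,\qquad \omega=\sum_vB^{q+v}+\sum_rA_{r0}B^r.$$

For any set of jobs, the sum of its codes minus $\omega$ is a combination of powers of $B$ with integer coefficients of absolute value less than $B$. It vanishes only if all these coefficients vanish. Hence the codes sum to $\omega$ exactly when the set is $\{v^{y_v}\}_v$ for a solution $y$.

Choose a rational $\kappa>0$ such that $\kappa$ times the sum of $\omega$ and all codes is less than $\gamma$. Give each job its nominal length plus $\kappa$ times its code. Nominal lengths are multiples of $\gamma$, so a set of length $\sum_v\ell_v+\kappa\omega$ has code sum $\omega$. The converse follows from the previous paragraph. Let $D$ be the total length of all control jobs minus $\sum_v\ell_v+\kappa\omega$. Then $D>\sum_v\ell_v-\gamma\ge0$. $\square$

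Call a schedule *admissible* if $C_j\ge d_j$ for every job.

**Claim 7** *Let integer processing times and due dates be given, with a list of criteria containing one of $C_j$ and $-C_j$ for each job. We can compute in polynomial time positive weights with the following property. If an admissible schedule exists, then the schedules of minimum total weighted tardiness are the admissible schedules that minimize the criteria lexicographically.*

**Proof:** If the $k$-th criterion is $\pm C_j$, set $w_j=(T+1)^{n+1}p_j\pm(T+1)^{n-k}$. The objective equals

$$\sum_jw_j(C_j-d_j)+\sum_jw_j\max\{0,d_j-C_j\}.$$

The value of $\sum_jp_jC_j$ is the same for all sequences. Up to a constant, the first sum is therefore the sum of the criteria with multipliers $(T+1)^{n-k}$. This ranks schedules lexicographically and varies by less than $(T+1)^n$. The second sum is zero for admissible schedules and at least $(T+1)^n$ for the others. $\square$

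## 6 The lower bound for total weighted tardiness

**Proposition 4** *Let $U=U(\nu)$ and $K=K(\nu)$ be positive integers, possibly constant, that are bounded by a polynomial in $\nu$ and computable in time polynomial in $\nu$. Consider a polynomial-time algorithm that returns a valid ordered partition for every weighted tardiness instance with*

$$n=4\nu+9U+13K-1,\qquad m=U+2,\qquad\rho=2^K.$$

*Unless P = NP, for infinitely many $\nu$ it returns at least $m+(m-2)K$ intervals on such an instance.*

The instance contains a block of jobs whose lengths halve. The true scenario slides this block to one of $U$ due dates, where a unit job is inserted into it. For each due date and each of $K$ scales, we obtain one zone.

### 6.1 The instance

Put $Q=2^K$, $\delta=1/(K+1)$ and $R=2KU$. We identify the scenario $2K(u-1)+2(l-1)+\varepsilon$ with the triple $(u,l,\varepsilon)$, where $1\le u\le U$, $1\le l\le K$ and $\varepsilon\in\{0,1\}$.

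Take binary variables $x_1,\dots,x_\nu$, $o_1,\dots,o_\nu$, $h_1,\dots,h_{U-1}$ and $\chi_{l\varepsilon}$, subject to

$$a\cdot x=b,\qquad\sum_{l,\varepsilon}\chi_{l\varepsilon}=1, \tag{2}$$

$$\alpha\cdot x=2K\sum_rh_r+\sum_{l,\varepsilon}\big(2(l-1)+\varepsilon\big)\chi_{l\varepsilon}+R\sum_io_i. \tag{3}$$

Since $0\le\alpha\cdot x<R\nu$, every solution $x$ of Subset Sum extends to a solution of (2)–(3). If $\alpha\cdot x\bmod R$ is $(u,l,\varepsilon)$, every extension has $\sum_rh_r=u-1$ and $\chi_{l\varepsilon}=1$.

Add two copies of each $h_r$ and each $\chi_{l\varepsilon}$, tied to the original by equations. Put

$$\varphi(l,\varepsilon)=2^{l+1}-1+l\delta+\varepsilon(2^l-1).$$

The nominal length is $1$ for $x_i$ and $o_i$. It is $2Q/3$ for $h_r$ and its copies, and $\varphi(l,\varepsilon)/3$ for $\chi_{l\varepsilon}$ and its copies. All these values lie in $[1,Q-\frac13]$. Apply Claim 6 with $\gamma=\delta/3$, and put $\theta_u=(2u+1)Q$. The jobs are given in Table 1.

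| Jobs | Number | Length | Due date |
|---|---|---|---|
| control jobs | $4\nu+6(U-1)+12K$ | in $(1,Q)$ | $0$ |
| separator | $1$ | $1$ | $D+1$ |
| $c_1,\dots,c_{K+1}$ | $K+1$ | $\min\{2^l,Q\}$ for $c_l$ | $D+1$ |
| padding jobs | $2U+3$ | $Q$ | $D+1$ |
| probes $u=1,\dots,U$ | $U$ | $1$ | $d_u=D+1+u+\theta_u$ |

Table 1: The weighted tardiness instance

We have $d_{u+1}-d_u=2Q+1$ and $T>d_U+2Q$. The values of $n$, $m$ and $\rho$ are those of Proposition 4.

The jobs $v^1$ of the variables $h_r$, $\chi_{l\varepsilon}$ and their copies are called *front* jobs. The other control jobs are *back* jobs. The *list* consists of the following jobs, in this order:

1. the front jobs;
2. $c_{K+1},c_K,\dots,c_1$;
3. the padding jobs;
4. the back jobs, ending with $x_\nu^1,\dots,x_1^1$.

Every list job has length in $(1,Q]$. The weights come from Claim 7. The first criterion is the completion time of the separator. Next come the criteria $-C_j$ for the list jobs, from the end of the list to its beginning. Last come the completion times of probes $1,\dots,U$.

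### 6.2 Optimal schedules

For a solution $y$ of the system, we define a schedule $\pi(y)$. It begins with the control jobs $v^{1-y_v}$ in list order, which end at time $D$. The separator follows, and then the remaining list jobs $J_1,J_2,\dots$ in list order. Let $L_k$ be the total length of $J_1,\dots,J_k$. Probe $u$ is inserted immediately after $J_{k(u)}$, where

$$k(u)=\min\{k:L_k\ge\theta_u\}.$$

The padding jobs have total length greater than $\theta_U$. So $k(u)$ exists, and the probes precede all back jobs that follow the separator. Since $\theta_{u+1}-\theta_u=2Q$, we have $1\le k(1)<\dots<k(U)$. Probe $u$ is completed at

$$d_u+L_{k(u)}-\theta_u, \tag{4}$$

and so $\pi(y)$ is admissible.

**Claim 8** *If $x^*$ exists, every optimal schedule is $\pi(y)$ for a solution $y$ that extends $x^*$.*

**Proof:** Let $\pi$ be optimal. By Claim 7, it is admissible and completes the separator at $D+1$. Only control jobs can precede the separator. By Claim 6, they are the jobs $v^{1-y_v}$ for a solution $y$. Their due dates are zero, so the criteria put them in list order. The probes appear in increasing order, since sorting them preserves admissibility and improves the last criteria.

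Suppose that $\pi\ne\pi(y)$. Delete the longest common final part of the two schedules, and let $t$ be the time at which the rest ends. Let $J_k$ be the last list job in the rest of $\pi(y)$. There are two cases.

1. In $\pi(y)$, job $J_k$ is completed at $t$. Then it is completed earlier in $\pi$.

2. In $\pi(y)$, probe $u$ is completed at $t$. Then $k=k(u)$, and $J_k$ is completed at $t-1$. The job completed at $t$ in $\pi$ is not a probe, since it would be probe $u$. Nor is it $J_k$, since by (4) probe $u$ would then be completed no later than $d_u+L_{k-1}-\theta_u<d_u$. So it is another list job, and this job is longer than 1. Hence $J_k$ is completed before $t-1$ in $\pi$.

In both cases $J_k$ ends earlier in $\pi$. All jobs later in the list have equal completion times in the two schedules. So $\pi(y)$ is better than $\pi$, a contradiction.

Now suppose that $y$ extends some $x\ne x^*$, and let $y^*$ extend $x^*$. At the first coordinate $i$ where they differ, $x_i=0$ and $x_i^*=1$. Each of the jobs $x_1^1,\dots,x_{i-1}^1$ is on the same side of the separator in $\pi(y)$ and $\pi(y^*)$. These jobs come last on their sides, so their completion times agree. Job $x_i^1$ precedes the separator in $\pi(y)$ and follows it in $\pi(y^*)$. So $\pi(y^*)$ is better, again a contradiction. $\square$

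### 6.3 The zones

**Proof of Proposition 4:** Put $\xi_l=2^l-2+l\delta$ for $l=1,\dots,K+1$. Then

$$\xi_1>0,\qquad \xi_{l+1}=\xi_l+2^l+\delta,\qquad \xi_{K+1}=2Q-1.$$

The $UK$ ranges $[d_u+\xi_l,\ d_u+\xi_{l+1})$, for $u\le U$ and $l\le K$, are therefore disjoint, lie in $(0,T)$ and contain no due date.

Let $(u,l,\varepsilon)$ be the true scenario, and take an optimal schedule $\pi(y)$ as in Claim 8. The front jobs after the separator have total length $2Q(u-1)+\varphi(l,\varepsilon)+\eta$, where $0\le\eta<\delta$. The jobs $c_{K+1},\dots,c_{l+1}$ have total length $3Q-2^{l+1}$. Write $c_{l+1}=J_k$, so that $c_l=J_{k+1}$. Then

$$L_k-\theta_u=-1+l\delta+\eta+\varepsilon(2^l-1).$$

- Let $\varepsilon=0$. Then $L_k<\theta_u$, while $L_{k+1}-\theta_u=\xi_l+1+\eta>0$. So probe $u$ comes immediately after $c_l$. By (4), $c_l$ is completed at $d_u+\xi_l+\eta$, and the probe one unit later.

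- Let $\varepsilon=1$. Then $L_k-\theta_u=\xi_l+\eta\in(0,2^l)$. Job $c_{l+1}$ has length at least $2^l$, so $k(u)=k$. Probe $u$ is completed at $d_u+\xi_l+\eta$, and $c_l$ is completed $2^l$ units later.

In both cases the two jobs are completed in $[d_u+\xi_l,\ d_u+\xi_{l+1})$, and the two orders are opposite. Each range is thus a zone. Claim 5 applies with $Z=UK=(m-2)K$. $\square$

**Corollary 1** *Unless P = NP, the following hold for total weighted tardiness.*

1. *Fix $m\ge3$ and $\rho=2^K$ with $K\ge1$. The least number of intervals that a polynomial-time algorithm can guarantee lies between $m+(m-2)K$ and $m+(m-1)K$.*
2. *In terms of $n$ alone, $n^2+1$ intervals can be guaranteed in polynomial time, but $n^2/676$ cannot be guaranteed for all large $n$.*
3. *An appropriate partition with at most $n$ times the minimum number of intervals can be found in polynomial time. The factor $n/100$ cannot be guaranteed for all large $n$, even if $m=3$.*

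**Proof:** The upper bounds follow from Proposition 2, since $m\le n+1$ and every ordered partition has at least $m$ intervals. For the lower bounds we use Proposition 4.

For part 1, take $U$ and $K$ constant. For part 2, take $U=K=\nu$. Then $n<26\nu$, and more than $\nu^2$ intervals are needed. For part 3, take $U=1$ and $K=\nu$. Then $n=17\nu+8$, and $\nu+3>n/20$ intervals are needed, while five suffice by Proposition 1. $\square$

By part 2, unless P = NP, the formulation [2, (51)–(56)] has $\Omega(n^3)$ binary variables in the worst case, whichever polynomial-time procedure selects its valid partition.

## 7 The lower bound for higher degrees

**Proposition 5** *Fix $m\ge1$ and $\Delta\ge2$. Unless P = NP, no polynomial-time algorithm returns, for all large $n$, a valid ordered partition with at most $(\Delta-1)mn^2/100$ intervals. This holds even for continuous increasing cost functions.*

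**Proof:** Here the true scenario selects two jobs and places them side by side at a prescribed time. Put

$$\Gamma=\nu^2+\nu+1,\qquad\lambda=20\Gamma(\Delta-1)^2,\qquad\beta=\lceil\log_2(m\lambda)\rceil,\qquad R=2^\beta\nu^2.$$

We identify the scenario $\Phi+2^\beta\big((i-1)+\nu(k-1)\big)$ with $(\Phi,i,k)$, where $0\le\Phi<2^\beta$ and $1\le i,k\le\nu$.

*Jobs.* Take binary vectors $x,o,\chi,\psi$ of length $\nu$ and binary variables $h_0,\dots,h_{\beta-1}$. The equations are $a\cdot x=b$, $\sum_i\chi_i=\sum_k\psi_k=1$ and

$$\alpha\cdot x=\sum_r2^rh_r+2^\beta\Big(\sum_i(i-1)\chi_i+\nu\sum_k(k-1)\psi_k\Big)+R\sum_io_i.$$

Every solution $x$ of Subset Sum extends to a solution, and $\alpha\cdot x\bmod R$ determines $h$, $\chi$ and $\psi$. Give $h_r$ nominal length $2^r$ and all other variables nominal length 1. Apply Claim 6 with $\gamma=1$, and add a separator of length 1. Then $n=8\nu+2\beta+1$, which is at most $10\nu$ for large $\nu$.

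The jobs $h_r^1$ are *front* jobs, and the jobs $\chi_i^1$ and $\psi_k^1$ are *test* jobs. The other control jobs are *back* jobs. Put $E=D+1$ and $e_u=E+u\lambda$ for $0<u<m$. Note that $T>E+m\lambda$.

*Costs.* Let $H$ be the Chebyshev polynomial of degree $\Delta-1$. On $[-1,1]$ it satisfies $|H'|\le(\Delta-1)^2$ and has $\Delta-1$ strictly monotone branches, each with range $[-1,1]$. For $u=1,\dots,m$, define

$$G^u(t)=\Gamma\,H\Big(\frac{2(t-E)}\lambda-2u+1\Big).$$

On $[E+(u-1)\lambda,\ E+u\lambda]$, this function has $\Delta-1$ branches with range $[-\Gamma,\Gamma]$, and its slope is at most $1/10$ in absolute value.

On $I_u$, prescribe the index $G^u(t)-\nu i$ for job $\chi_i^1$ and the constant index $k$ for job $\psi_k^1$. Equation (1) then defines *test costs* of degree at most $\Delta$. We choose the constants of integration so that they are continuous.

We minimize the following criteria lexicographically:

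1. $(C-E)^2$, where $C$ is the completion time of the separator;
2. $-C_j$ for each back job in turn, beginning with $x_1^1,\dots,x_\nu^1$;
3. $C_j$ for each front job in turn;
4. the sum of the test costs.

After rescaling time to integers, the criteria in items 1–3 are integer-valued and each varies by at most $T^2$. Multiply them by decreasing powers of $T^2+1$, and scale the test costs so that their sum varies by less than 1. Adding everything gives an objective $\sum_jF_j(C_j)$ of degree at most $\Delta$ and polynomial encoding length. Adding a large multiple of the constant $\sum_jp_jC_j$ makes every $F_j$ increasing. We continue in the original time units.

*Optimal schedules.* Let $(\Phi,i,k)$ be the true scenario. An optimal schedule completes the separator at $E$, so the jobs after it encode a solution $y$. On each side of the separator, the criteria put the front jobs first and the back jobs last, in fixed orders. The comparison at the end of the proof of Claim 8 shows that $y$ extends $x^*$.

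The only test jobs after the separator are therefore $\chi_i^1$ and $\psi_k^1$. They are consecutive and are processed within $[E+\Phi,\ E+\Phi+3)$. Exchanging them affects only criterion 4.

*Zones.* Fix $u$, a branch of $G^u$, and a pair $(i,k)$. Let $\tau$ be the point of this branch where $G^u(\tau)=\nu i+k$. Compute $z=\lfloor\tau-E\rfloor$ by root isolation, and consider the range $[E+z-3,\ E+z+4)$.

The levels $\nu i+k$ are distinct integers in $[1,\Gamma-1]$. By the slope bound, $\tau$ is at distance at least 10 from the ends of the branch and from the points of the other levels. The range lies within distance 4 of $\tau$. So all the ranges are disjoint, and each lies in the interior of its branch.

In scenario $(z-3,i,k)$, the two test jobs are processed in the range and before $\tau$. In scenario $(z+1,i,k)$, they are processed in the range and after $\tau$. The difference of their prescribed indices is $G^u-(\nu i+k)$, which has opposite signs on the two sides of $\tau$. By Claim 1, applied to the test costs, their optimal orders in the two scenarios are unique and opposite.

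We have found $Z=(\Delta-1)m\nu^2\ge(\Delta-1)mn^2/100$ disjoint zones, and Claim 5 applies. $\square$

## 8 Conclusions

For piecewise linear costs without release dates or idle time, a doubling rule that ignores the slopes gives an appropriate partition. Unless P = NP, its worst-case guarantee in terms of $m$ and $\lceil\log_2\rho\rceil$ can be improved in polynomial time by at most $\lceil\log_2\rho\rceil$ intervals in total. This remains true for algorithms that inspect all the weights and choose their own job orders.

The reduction to interval assignment does not depend on linearity. From degree two on, however, the indices of two jobs can cross inside a piece, and the threshold rises to $\Theta(\Delta mn^2)$.

Two questions remain. The additive gap in the linear case comes from the due date of the separator, and we have no lower bound for a single common due date. Our reductions also use exponentially large numbers, so they do not rule out smaller partitions computed in pseudo-polynomial time.
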